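# On the hardness of sparse privacy preserving perturbations of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamic network can hide its initial states and inputs from a data requester by perturbing the signals behind its released outputs. Lu and Zhu proved that it is NP-hard to find a sparsest output perturbation that lowers the rank of the system pencil. Their proof relies on the hardness of finding a sparsest null vector. This paper gives a short proof directly from exact cover by 3-sets, using one state, one input and a counting argument. The same instances work at every complex point of the pencil. They also establish the NP-hardness of the controllability-constrained problem that Lu and Zhu left open.

## 1 Introduction

Smart buildings and power grids report measurements to outside parties, who may use them to reconstruct private states and inputs. Lu and Zhu (2019) proposed to prevent this by adding linear feedback perturbations to the inputs and outputs. Each nonzero gain needs a sensor or a communication link, so the perturbation should be sparse. Their main complexity result, Theorem 4.1, states that this design problem is NP-hard when only the outputs are perturbed and privacy is expressed by a rank condition at a fixed point $z$.

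In the optimization community, two sparsity problems are classical. The first asks for a sparsest solution of an inhomogeneous system $Mw=b$. Its hardness follows from exact cover by 3-sets by counting (Garey and Johnson, 1979, problem MP5; Natarajan, 1995; Foucart and Rauhut, 2013, Section 2.3). The second, the null vector problem (NVP), asks for a sparsest nonzero solution of $Mv=0$ (Coleman and Pothen, 1986). Its hardness is more delicate, because a reduction must exclude every unintended small dependency among the columns. Khachiyan (1995) reduces from subset sum. Tillmann and Pfetsch (2014) reduce from clique, using an incidence matrix extended by Vandermonde rows.

In the control community, hardness is known for minimal controllability (Olshevsky, 2013) and for actuator security indices (Milošević et al., 2018). For observability under sensor removal, it has been derived from linear degeneracy, a special case of the NVP (Zhang et al., 2018; Mao et al., 2021). Lu and Zhu (2019), the work closest to this paper, also start from the NVP. John and Katewa (2023) compute small-norm perturbations of the pencil when the sparsity pattern is prescribed.

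*Contributions.* This paper shows that the NVP can be avoided. With one state and one input, the first row of the pencil determines the only possible null direction. The rank constraint then becomes an inhomogeneous linear equation, and the classical counting argument applies. That argument belongs to the works cited above, and we write it out in full. We obtain two results:

(1) A proof of the theorem of Lu and Zhu for every fixed $z\in\mathbb C$. The only outside fact used is the NP-completeness of exact cover by 3-sets.

(2) The NP-hardness of their full rank-constrained problem, which they left open, and of their original privacy problem.

**Notations and notions.** We write $\|M\|_0$ for the number of nonzero entries of a matrix or vector $M$. The symbols $\mathbf 0_n$, $\mathbf 1_n$ and $I_n$ stand for the zero vector, the all-ones vector and the identity matrix of size $n$. Ranks are taken over $\mathbb C$. We prove a minimization problem NP-hard by showing that it is NP-hard to decide whether its optimal value is at most a given integer. Finding an optimal solution is then NP-hard as well.

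## 2 Problem Statement

This section recalls the model and the optimization problems of Lu and Zhu (2019).

### 2.1 Network model

The stacked dynamics of the agents and the released output are

$$x(k+1)=\bar Ax(k)+\bar Bu(k),\qquad y(k)=\Pi\big(\bar G'x(k)+\bar H'u(k)\big),$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^p$ and $(\bar A,\bar B)$ is controllable. The agents take $l$ measurements, and the data requester chooses the matrix $\Pi\in\mathbb R^{q\times l}$ that combines them. Put $\bar G=\Pi\bar G'$ and $\bar H=\Pi\bar H'$.

A perturbation is a real matrix

$$K=\begin{bmatrix}K_{SS}&K_{SI}\\K_{OS}&K_{OI}\end{bmatrix}\in\mathbb R^{(p+l)\times(n+p)}.$$

It adds $K_{SS}x+K_{SI}u$ to the input and $K_{OS}x+K_{OI}u$ to the measurements. The perturbed system has the matrices

$$\begin{aligned}\hat A&=\bar A+\bar BK_{SS},&\hat B&=\bar B(I_p+K_{SI}),\\ \hat G&=\bar G+\bar HK_{SS}+\Pi K_{OS},\qquad&\hat H&=\bar H+\bar HK_{SI}+\Pi K_{OI},\end{aligned}$$

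and the pencil

$$\hat D(z)=\begin{bmatrix}zI_n-\hat A&-\hat B\\ \hat G&\hat H\end{bmatrix}.$$

### 2.2 Privacy notion

Some entries of $x(0)$ and $u$ are designated as targets. Given an output sequence $y(0),\dots,y(\kappa)$ that the perturbed system can produce, let $\Delta$ be the set of vectors of target values, up to time $\kappa$, that are consistent with it. The targets are *protected* if

$$\sup_{w,w'\in\Delta}\ \min_i|w_i-w_i'|=\infty$$

for every $\kappa$ and every such sequence. This notion is needed only in Section 4.

### 2.3 Optimization formulation

Let $\rho$ be an integer with $1\le\rho\le\min\{n+p,n+q\}$, and write $K_O=[K_{OS},K_{OI}]$.

Problem $\mathbb P_0$: minimize $\|K\|_0$ such that the targets are protected and $(\hat A,\hat B)$ is controllable.

Problem $\tilde{\mathbb P}_0$: minimize $\|K\|_0$ over $K$ and $z\in\mathbb C$ such that $\operatorname{rank}\hat D(z)<\rho$ and $(\hat A,\hat B)$ is controllable.

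Problem $\hat{\mathbb P}_0(z)$: with $z\in\mathbb C$ fixed, $K_{SS}=0$ and $K_{SI}=0$, minimize $\|K_O\|_0$ such that $\operatorname{rank}\hat D(z)<\rho$.

## 3 Problem $\hat{\mathbb P}_0(z)$

In this section, we prove Theorem 4.1 of Lu and Zhu (2019) and then compare the two proofs.

### 3.1 Computational intractability

We reduce from the following NP-complete problem (Karp, 1972; Garey and Johnson, 1979, problem SP2).

**Exact cover by 3-sets (X3C):** Given the set $U=\{1,\dots,3m\}$ and three-element subsets $S_1,\dots,S_r$ of $U$, decide whether some $m$ of these subsets have union $U$. Such a selection is called an exact cover.

**Theorem 3.1.** *For every fixed $z\in\mathbb C$, problem $\hat{\mathbb P}_0(z)$ is NP-hard. This holds even if $n=p=1$, $\rho=2$ and all system matrices have entries in $\{-1,0,1\}$.*

**Proof:** *Step 1 (construction).* Given an instance of X3C, let $E\in\{0,1\}^{3m\times r}$ have the indicator vectors of $S_1,\dots,S_r$ as its columns. Take a single agent with $n=p=1$, and set

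$$\bar A=0,\quad \bar B=1,\quad \Pi=[E,\ I_{3m}],\quad \bar G'=\begin{bmatrix}\mathbf 0_r\\-\mathbf 1_{3m}\end{bmatrix},\quad \bar H'=\mathbf 0_{r+3m},\quad\rho=2.\tag{1}$$

This system is controllable and is built in polynomial time. Its perturbed pencil is the two-column matrix

$$\hat D(z)=\begin{bmatrix}z&-1\\ \Pi K_{OS}-\mathbf 1_{3m}&\Pi K_{OI}\end{bmatrix}.$$

The null space of the first row is spanned by $[1,z]^T$. Hence $\operatorname{rank}\hat D(z)<2$ if and only if

$$\Pi\,(K_{OS}+zK_{OI})=\mathbf 1_{3m}.\tag{2}$$

The instance is feasible, since $K_{OS}=-\bar G'$ and $K_{OI}=0$ satisfy (2).

*Step 2 (counting).* We show that the optimal value is at most $m$ if and only if an exact cover exists.

Given an exact cover, let $K_{OS}$ be the zero-one vector that selects its $m$ columns in $\Pi$, and let $K_{OI}=0$. The $m$ triples cover $3m$ points, so they are disjoint. Thus (2) holds, and $\|K_O\|_0=m$.

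Conversely, suppose that (2) holds and $\|K_O\|_0\le m$. Then $K_{OS}+zK_{OI}$ has at most $m$ nonzero entries, so $\mathbf 1_{3m}$ is a linear combination of at most $m$ columns of $\Pi$. The supports of these columns must cover all $3m$ points of $U$. Each support is a triple $S_j$ or a singleton. Therefore there are exactly $m$ of them and all are triples, so they form an exact cover. ∎

### 3.2 Comparison with the earlier proof

**Remark 3.1.** The proof of Lu and Zhu has three ingredients: the hardness of the NVP, an equality between the optimal values of the two problems (their Claim I), and the recovery of a sparsest null vector. None is used above. Their recovery step enumerates $\binom c\eta$ column sets, where $c$ is the number of columns and $\eta$ is the optimal value. Since $\eta$ depends on the input, this count need not be polynomial. Their conclusion is unaffected, because Claim I already transfers the hardness of computing the optimal value. In Step 2, the cover is read directly from the nonzero rows of $K_O$.

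**Remark 3.2.** The two proofs use different subclasses of the same problem. Lu and Zhu take $\Pi$ to be an identity matrix and encode the input in dynamics of growing dimension. Their state matrix depends on $z$ and is real only for real $z$. Construction (1) keeps the dynamics fixed and encodes the input in $\Pi$. Its data are real, bounded and independent of $z$, so the hardness holds in the strong sense.

## 4 Problems $\tilde{\mathbb P}_0$ and $\mathbb P_0$

Step 2 is valid for all $z\in\mathbb C$ on the same instance. This lets us free both $z$ and the input perturbation without changing the construction.

**Corollary 4.1.** *Problems $\tilde{\mathbb P}_0$ and $\mathbb P_0$ are NP-hard, even if $n=p=1$ and all system matrices have entries in $\{-1,0,1\}$.*

**Proof:** Use (1), and for $\mathbb P_0$ let $x(0)$ be the target. Since $\bar H=0$, every $K$ gives

$$\hat G=\Pi K_{OS}-\mathbf 1_{3m},\qquad \hat H=\Pi K_{OI}.$$

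We show that each problem has a feasible point of cost at most $m$ if and only if an exact cover exists.

Given an exact cover, take $K_O$ from Step 2 and $K_{SS}=K_{SI}=0$. Then $\|K\|_0=m$, $\hat B=1$ and $\hat G=\hat H=0$. The perturbed system is controllable, its pencil has rank one, and its output is consistent with every value of $x(0)$. So $K$ is feasible for both problems.

Conversely, let $K$ be feasible with $\|K\|_0\le m$. We claim that there are scalars $\xi\ne0$ and $\omega$ such that

$$\hat G\xi+\hat H\omega=\mathbf 0_{3m}.\tag{3}$$

- For $\tilde{\mathbb P}_0$, take a nonzero null vector $[\xi,\omega]^T$ of $\hat D(z)$. If $\xi=0$, the first row gives $\hat B\omega=0$. Controllability means $\hat B\neq0$, so $\omega=0$, a contradiction.
- For $\mathbb P_0$, apply the privacy requirement to a zero output sequence. Some trajectory with $x(0)\ne0$ must produce it. Take $\xi=x(0)$ and $\omega=u(0)$.

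Dividing (3) by $\xi$ gives (2) with $\omega/\xi$ in place of $z$. Since $\|K_O\|_0\le m$, Step 2 yields an exact cover. ∎

## 5 Conclusions

For the scalar plant (1), the rank constraint on the pencil is a single linear vector equation, and its sparse solutions describe exact covers. This gives an elementary proof that $\hat{\mathbb P}_0(z)$ is NP-hard for every $z$. The same construction shows that the controllability-constrained problem $\tilde{\mathbb P}_0$ and the original privacy problem $\mathbb P_0$ are NP-hard.
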